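# The Computational Price of Robust Clustering under Simultaneous Concept, Label and Feature Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning trains one model per group of clients. When concept, label and feature shifts occur together, Guo, Tang and Lin (2024) argue that the groups should follow the concepts alone, so that $K$ concepts call for $K$ clusters. We determine how close a polynomial-time algorithm can come to this goal in the worst case, for binary labels and unrestricted models on a finite feature set.

Suppose that $K$ models, adjusted to $q$ levels of label shift, classify almost all data correctly. We give an algorithm that reaches any fixed accuracy $\alpha\in(1/2,1)$ with $L$ clusters, where
$$\ln L=\Big(\tfrac{2}{\pi^2}+o(1)\Big)\,\Phi^{-1}(\alpha)^2\,K\ln^2 q\qquad (K,q\to\infty)$$
and $\Phi$ is the standard normal distribution function. Assuming Unique Games hardness and $\mathrm{NP}\ne\mathrm{RP}$, this is optimal, including the constant, even if every client may tune its own decision threshold. Under the same assumptions, the order $K\ln^2q$ is tight for every $K\ge2$. In particular, with two concepts and unrestricted label shift, no efficient algorithm can guarantee 51% accuracy with any constant number of clusters. If any one of the three shifts is absent and the noise is small enough, a number of clusters depending only on $K$ and $\alpha$ suffices.

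## 1 Introduction

Federated learning (FL) fits models to data held by many clients, whose distributions usually differ. Clustered FL responds by dividing the clients into groups and training one model for each group.

**Three kinds of shifts.** Guo et al. (2024), who introduced FedRC, study systems in which three kinds of differences are present at once.

- *Concept shift:* clients follow different rules for labeling the same input.
- *Label shift:* class proportions change while the distribution within each class stays fixed.
- *Feature shift:* the input distribution changes while the conditional distribution of the label stays fixed.

Their principle of robust clustering says that only concept shift should split clients. They design an objective for this purpose, analyze its convergence to stationarity, and observe in experiments that it groups clients by concept. They leave open whether any efficient method can be guaranteed to follow the principle.

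**How many clusters are needed?** Fitting all clients exactly with $K\ge3$ models is NP-hard (Deng and Qiao, 2024). This does not settle the matter, because one can use spare clusters and tolerate some errors. We therefore ask how many clusters an efficient algorithm needs to reach a given accuracy, and whether the combination of the three shifts creates a difficulty of its own.

**A sharp threshold.** We answer both questions for binary labels and unrestricted models on a finite feature set. Label shift moves a client's decision threshold. Suppose that $K$ models and $q$ threshold levels explain all but a sufficiently small fraction of the data. Under Unique Games hardness and $\mathrm{NP}\neq\mathrm{RP}$, the least number of clusters with which accuracy $\alpha$ can be guaranteed in polynomial time satisfies
$$\ln L^*_\alpha(K,q)\sim\frac{2}{\pi^2}\,\Phi^{-1}(\alpha)^2\,K\ln^2q\qquad(K,q\to\infty).\tag{1}$$
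Label shift costs no extra clusters when either of the other shifts is absent. When both are present, it multiplies the exponent by a factor of order $\ln^2q$.

| Shifts present | Clusters needed in polynomial time |
|---|---|
| label and feature ($K=1$) | $1$ |
| concept and label | at most $K$ |
| concept and feature ($q=1$) | $\exp(\Theta(K))$ |
| all three ($K\ge2$, $q$ large) | $\exp(\Theta(K\ln^2q))$ |

*Table 1. Worst-case bounds for fixed target accuracy and sufficiently small positive noise. The lower bounds assume Unique Games hardness and $\mathrm{NP}\ne\mathrm{RP}$.*

**The contributions are the following.**

- We give an algorithm that attains (1). It needs no initialization, no separation between concepts, and no overlap between the clients' feature distributions (Theorem 4.2).
- We prove the matching conditional lower bound (Theorems 5.1 and 5.2). Its main tool is an inequality that limits how well a short message can distinguish two nearby Gaussian couplings (Lemma C.3).
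- We show that all three shifts are needed for the number of clusters to be unbounded at fixed $K$ (Proposition 3.2 and Corollary 5.3).
- We show that the cost is specific to assigning clients to clusters. If clients may combine shared scores linearly, then $O(K\ln^2(2q))$ models suffice (Remark 4.3).

## 2 Related Works

**Clustered Federated Learning.** Mansour et al. (2020) bound the generalization error of an optimal clustering. Ghosh et al. (2020) analyze alternating minimization under separation and initialization conditions. Jain et al. (2023) allow different input distributions in mixed linear regression under moment and conditioning assumptions.

The closest work is Deng and Qiao (2024). They prove NP-hardness of exact fitting with $K$ classifiers, give an efficient learner when all feature distributions agree, and use approximate graph coloring in other cases. Related hardness results concern clustering incomplete vectors (Eiben et al., 2021) and matrix completion (Hardt et al., 2014; Chawin and Haviv, 2025). These works do not treat label shift. We know of no earlier result that determines the number of clusters needed for a given average accuracy under the three shifts.

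**Orderings and semidefinite relaxations.** Guruswami et al. (2011) prove Unique Games hardness for finding one ordering from noisy comparisons. They build on multiscale examples of Charikar et al. (2007). We borrow the ideas of spreading comparisons over many scales and grouping scores into buckets. Our problem differs in that the algorithm may output many orderings, and the noise may be so small that a single ordering is easy to find.

The reduction follows the long-code framework of Khot et al. (2007). The algorithm combines the rounding of Frieze and Jerrum (1997) with a classical factorization of the comparison matrix (see Mathias, 1993). Hazan et al. (2012) used a related decomposition to learn orderings.

## 3 Revisiting Robust Clustering: A Computational Perspective

**The shift model.** Let $\mathcal X$ be finite and let $y\in\{-1,+1\}$. Concept $k$ is a positive reference distribution $P^\star_k(x,y)$. A label shift reweights it by a function of $y$, and a feature shift reweights it by a function of $x$. A client $i$ with concept $z(i)$ therefore has distribution
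$$P_i(x,y)\propto A_i(x)\,B_i(y)\,P^\star_{z(i)}(x,y).\tag{2}$$
This combination is known as factorizable joint shift (see Tasche, 2026). The client's log-odds are $f_{z(i)}(x)-\tau_i$, where $f_k$ is the log-odds function of $P_k^\star$ and $\tau_i=\ln(B_i(-1)/B_i(+1))$. Thus the concept determines a score function, label shift determines a threshold, and feature shift determines where the classifier is evaluated.

**Definition 3.1.** An *instance* is an explicitly given rational distribution of triples $(i,x,y)\in[M]\times\mathcal X\times\{\pm1\}$. An *$L$-clustering* consists of an assignment $z:[M]\to[L]$, scores $f_1,\dots,f_L:\mathcal X\to\mathbb R$, and real thresholds $\tau_1,\dots,\tau_M$. It predicts $+1$ exactly when $f_{z(i)}(x)>\tau_i$. Its *accuracy* is the probability of predicting $y$.

An instance is *$(K,q,\eta)$-structured* if some $K$-clustering whose thresholds take at most $q$ values has accuracy at least $1-\eta$.

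The limit of $q$ values applies only to the promised solution. An algorithm may use arbitrary thresholds.

The parameter $q$ can also be read as the size of the label shift. If (2) holds with $|\tau_i|\le\Lambda$, then rounding the thresholds to integers multiplies the Bayes error by at most $e^{1/2}$ and leaves at most $2\Lambda+2$ levels. Conversely, by breaking ties and scaling up scores and thresholds, every structured instance with $\eta>0$ lies within total variation distance $2\eta$ of one satisfying (2).

We always put the promised solution in *normal form*. Replace the $r$-th smallest threshold value by $r-\frac12$, and replace each score by the number of threshold values strictly below it. No prediction changes. Scores then lie in $\{0,\dots,q\}$ and thresholds in $\{\frac12,\dots,q-\frac12\}$.

**The quantity of interest.** For $\alpha\in(1/2,1)$, let $L^*_\alpha(K,q)$ be the least $L$ with the following property. For some $\eta>0$, a randomized polynomial-time algorithm finds an $L$-clustering of accuracy at least $\alpha$, with probability at least $1/2$, on every $(K,q,\eta)$-structured instance. The parameters $K,q,L,\alpha,\eta$ are constants when running time is measured.

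**Two cases that need no extra clusters.** Measure feature shift by $\kappa=\sum_x\max_iP_i(x)$. Without feature shift, each $P_i(x)$ is a mixture of two of the $2K$ class-conditional reference distributions, so $\kappa\le2K$.

**Proposition 3.2.** *Consider $(K,q,\eta)$-structured instances.*

*(a) If $K=1$, a linear program finds a $1$-clustering with error at most $2q\eta$.*

*(b) For fixed $K,q,\varepsilon$ and a fixed bound on $\kappa$, a randomized polynomial-time algorithm finds a $K$-clustering with expected error at most $\eta+\varepsilon$.*

The proof uses standard techniques and is in Appendix A. Part (a) can be applied separately to the groups of any partition that does not mix concepts. A lower bound on $L^*_\alpha$ is therefore also a lower bound on the number of groups in any such partition that can be found efficiently.

## 4 Our Approach: Relaxation and Gaussian Rounding

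### 4.1 Objective Function

Treating every pair of a concept and a threshold as a separate concept would give an exponent of order $Kq$. The following lemma exploits the fact that thresholds of one score function are nested. Put
$$\gamma_q=\frac1q\sum_{j=1}^q\csc\frac{(2j-1)\pi}{2q},\qquad D=\gamma_q\sqrt K .$$
Then $\gamma_q\ge1$. Since $\csc u=1/u+O(1)$ on $(0,\pi/2]$, we also have $\gamma_q=\frac2\pi\ln q+O(1)$.

**Lemma 4.1.** *For every $K$-clustering with at most $q$ threshold values, there are unit vectors $u_i,v_x$ such that $D\langle u_i,v_x\rangle$ is its prediction at $(i,x)$.*

This leads to the semidefinite program
$$\max\ \mathbb E\big[y\langle u_i,v_x\rangle\big]\quad\text{s.t.}\quad\|u_i\|=\|v_x\|=1,\quad|\langle u_i,v_x\rangle|\le 1/D\quad\text{for all }i,x.\tag{3}$$

### 4.2 Optimization Procedure and Guarantee

> **Algorithm 1.** Input: an instance and $K,q,L$.
> 1. Solve (3).
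> 2. Draw independent standard Gaussian vectors $g_1,\dots,g_L$.
> 3. Assign client $i$ to $z(i)=\arg\max_k\langle g_k,u_i\rangle$.
> 4. Return the scores $f_k(x)=\langle g_k,v_x\rangle$ and the thresholds $\tau_i=0$.

As usual, the computations are carried out to sufficient finite precision. The running time is polynomial in the instance size, $K$, $q$ and $L$.

**Theorem 4.2 (Accuracy of Algorithm 1).** *For every $\varepsilon>0$ there are $\eta_0,L_0,C_0>0$, depending only on $\varepsilon$, with the following property. For all $K\ge2$, $q\ge1$ and $L\ge L_0$, on every $(K,q,\eta_0)$-structured instance, Algorithm 1 has expected accuracy at least*
$$\Phi\Big(\frac{\sqrt{2\ln L}}{D}\Big)-\varepsilon.$$
*If clients have equal weights, the same bound on population accuracy holds when the algorithm is run on $n\ge C_0D^2(1+|\mathcal X|/M)$ independent samples per client.*

**Remark 4.3 (Combining scores).** Suppose that client $i$ instead predicts the sign of $\sum_k\langle g_k,u_i\rangle f_k(x)$. Then Theorem 4.2 holds with $\sqrt L$ in place of $\sqrt{2\ln L}$, so $O(K\ln^2(2q))$ shared models give any fixed accuracy. This is a random projection argument of the kind used by Arriaga and Vempala (2006).

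Appendix B proves these statements.

## 5 Hardness Results

A *unique game* with alphabet $[R]$ is a distribution on triples $(u,v,\pi)$, where $u$ and $v$ come from disjoint vertex sets and $\pi$ is a permutation of $[R]$. Its *value* is the maximum of $\Pr[\pi(\ell(u))=\ell(v)]$ over labelings $\ell$ of the vertices.

**Assumption 1 (Unique Games hardness).** For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

This was conjectured by Khot (2002), and a proof appears in a recent preprint (OpenAI, 2026). We keep it as an explicit hypothesis.

**Theorem 5.1 (Hardness).** *Under Assumption 1, there are absolute constants $q_0,c>0$ such that the following holds for all $K\ge2$ and $q\geq1$ with $\max(K,q)\ge q_0$. There is a number $D'=D'(K,q)\ge cD$, with $D'/D\to1$ as $K,q\to\infty$, such that for all $L\ge1$ and $\varepsilon,\eta\in(0,1)$, a polynomial-time reduction maps*

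- *satisfiable formulas to $(K,q,\eta)$-structured instances, and*
- *unsatisfiable formulas to instances on which every $L$-clustering has accuracy at most*
$$\Phi\Big(\frac{\sqrt{2\ln(4L/\varepsilon^2)}}{D'}\Big)+\frac1{D'}+\varepsilon.\tag{4}$$

*In both cases, each client has exactly balanced labels.*

The proof is in Appendix C. Combining it with Theorem 4.2 gives the main result.

**Theorem 5.2 (The number of clusters).** *Suppose that Assumption 1 holds and $\mathrm{NP}\ne\mathrm{RP}$. Fix $\alpha\in(1/2,1)$. There are $c_\alpha,C_\alpha>0$ such that for all $K\ge2$ and $q\ge1$,*
$$c_\alpha K\ln^2(2q)-C_\alpha\le\ln L^*_\alpha(K,q)\le C_\alpha K\ln^2(2q).$$
*Moreover, (1) holds as $K,q\to\infty$ at any relative rate.*

**Corollary 5.3 (Two concepts).** *Under Assumption 1, for every $L$ and all $\varepsilon,\eta\in(0,1/4)$, it is NP-hard to distinguish $(2,q,\eta)$-structured instances from instances on which no $L$-clustering has accuracy above $1/2+\varepsilon$. One may take $q=\exp(O(\varepsilon^{-1}\sqrt{\ln(L/\varepsilon)}))$, independently of $\eta$.*

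Both are proved in Appendix D. The independence from $\eta$ matters. For $\eta\ll1/q$, one concept is easy by Proposition 3.2(a), while two concepts remain hard.

**Remark 5.4 (Without Assumption 1).** The 2-to-2 Games Theorem, completed by Khot et al. (2023), shows that distinguishing unique games of value at least $1/2-\delta$ from those of value at most $\delta$ is NP-hard. With this input, Theorem 5.1 holds unconditionally if the accuracy $1-\eta$ of the promised solution is replaced by $3/4-\eta$. See the completeness step in Appendix C.4.

**Remark 5.5 (Soft assignments).** Consider mixtures
$$p_i(y\mid x)=\sum_{k\le L}\omega_{ik}\,\mathrm{sigmoid}\big(y(f_k(x)-\tau_{ik})\big),$$
where each $\omega_i$ is a probability vector. When the cluster label marginals equal $1/2$ and the offsets are zero, the FedRC objective is $\mathbb E\ln(2p_i(y\mid x))$.

Draw each client's cluster from $\omega_i$ and add logistic noise to its threshold. This expresses $\mathbb E\,p_i(y\mid x)$ as an average of accuracies of $L$-clusterings. By Jensen's inequality, $\mathbb E\ln(2p_i(y\mid x))\le2\varepsilon$ in the second case of Corollary 5.3. In the first case, two models with offsets attain a value tending to $\ln2$ as $\eta\to0$. The hardness therefore also covers this soft objective. It does not cover the accuracy of a weighted vote, as Remark 4.3 shows.

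## 6 Conclusion, Limitations, and Future Works

Under the stated complexity assumptions, no efficient algorithm can always follow the principle of robust clustering. The number of clusters needed is exponential in $K\ln^2q$, and a semidefinite program attains the asymptotically optimal exponent. Linear combinations of shared scores avoid the exponential cost.

These are worst-case results. The hard instances have severe label shift, together with a feature shift that restores balanced labels, so they do not contradict the experiments of Guo et al. (2024). The lower bound needs positive noise, although the noise may be arbitrarily small. Algorithm 1 is centralized and is analyzed only for binary labels on a finite feature set. We leave open the noiseless case, the exact constant for fixed $K$, and matching algorithms for many classes.

## Appendix A: Proof of Proposition 3.2

**(a)** Minimize $\mathbb E\max\{0,1-2y(f(x)-\tau_i)\}$ over $f$ and $\tau$. This is a linear program, and its objective bounds the error from above. At the promised solution in normal form, the integrand is zero on correct predictions and at most $2q$ on the others.

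**(b)** We use exhaustive sampling (Arora et al., 1999). Draw $s$ clients independently and enumerate all $(Kq)^s$ choices of their clusters and normal-form thresholds. For each choice and each $x$, select the score vector in $\{0,\dots,q\}^K$ that minimizes the sampled clients' error mass at $x$. Then give every client its best cluster and threshold. Return the best clustering found.

Consider the choice that agrees with the promised solution. A client's error mass at $x$ lies in $[0,\max_iP_i(x)]$. By Hoeffding's maximal inequality, the selected score vector has expected excess error mass at most $\max_iP_i(x)\sqrt{K\ln(q+1)/s}$ when all clients use their promised clusters and thresholds. Summing over $x$ gives $\kappa\sqrt{K\ln(q+1)/s}$, which is at most $\varepsilon$ for a large constant $s$. Reassigning the clients can only reduce the error. ∎

## Appendix B: Proof of Theorem 4.2

**Proof of Lemma 4.1.** Use the normal form and put $\omega_j=(2j-1)\pi/q$. For an integer $0\le r<q$,
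$$\frac1q\sum_{j=1}^q\frac{\sin((r+\frac12)\omega_j)}{\sin(\omega_j/2)}=\sum_{|l|\le r}\frac1q\sum_{j=1}^qe^{\mathrm il\omega_j}=1,$$
because only $l=0$ contributes. The weights $\lambda_j=\csc(\omega_j/2)/(q\gamma_q)$ are positive and sum to one. Define unit vectors in $\mathbb R^{2q}$ by
$$\mathbf a_\theta=\big(\sqrt{\lambda_j}(\cos\omega_j\theta,\,-\sin\omega_j\theta)\big)_j,\qquad\mathbf b_s=\big(\sqrt{\lambda_j}(\sin\omega_js,\,\cos\omega_js)\big)_j.$$
For a threshold $\theta$ and a score $s$, the identity gives
$$\langle\mathbf a_\theta,\mathbf b_s\rangle=\sum_j\lambda_j\sin(\omega_j(s-\theta))=\frac{\operatorname{sign}(s-\theta)}{\gamma_q}.$$
Take $u_i=e_{z(i)}\otimes\mathbf a_{\tau_i}$ and $v_x=K^{-1/2}\sum_ke_k\otimes\mathbf b_{f_k(x)}$. ∎

**Proof of Theorem 4.2 and Remark 4.3.** By Lemma 4.1, program (3) has value at least $(1-2\eta_0)/D$. Solve it to additive accuracy $\eta_0/D$ and put $c=y\langle u_i,v_x\rangle$. Then $1-Dc\ge0$ and $\mathbb E[1-Dc]\le3\eta_0$.

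For sampled data we argue as in Srebro and Shraibman (2005). By Grothendieck's inequality, the largest difference between the empirical and population objectives over unit vectors is at most twice the largest difference over signs $u_i,v_x\in\{\pm1\}$. By Hoeffding's maximal inequality, its expectation is therefore at most $3\sqrt{(M+|\mathcal X|)/(Mn)}$. Taking $C_0=9/\eta_0^2$ gives $\mathbb E[1-Dc]\le4\eta_0$, where the expectation now includes the sample.

In either case, Markov's inequality gives $c\ge(1-\sqrt{\eta_0})/D$ except with probability $4\sqrt{\eta_0}$.

Fix such a triple $(i,x,y)$ and condition on the numbers $\langle g_k,u_i\rangle$. Let $G$ be their maximum. Then $yf_{z(i)}(x)$ is normal with mean $cG$ and variance $1-c^2$. If $G\geq0$, the prediction is correct with probability at least $\Phi(cG)$.

As $L\to\infty$, the ratio $G/\sqrt{2\ln L}$ tends to $1$ in probability. Also $\sup_{s\ge0}[\Phi(s)-\Phi((1-\delta)s)]\to0$ as $\delta\to0$. The theorem follows for small $\eta_0$ and large $L_0$, uniformly in $D$.

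For Remark 4.3, the same argument applies with $G=(\sum_k\langle g_k,u_i\rangle^2)^{1/2}$, for which $G/\sqrt L\to1$ in probability. ∎

## Appendix C: Proof of Theorem 5.1

We first build a small perfectly classifiable instance in which the two labels induce almost the same correlations between client and feature. We then show that, in a product of many copies, few classifiers cannot exploit this difference unless they depend strongly on individual coordinates. A unique game rules out that dependence.

### C.1 A gadget with nearly identical correlations

**Definition C.1.** A *$(K,q)$-gadget* consists of finite probability spaces $(\mathcal A,\mu)$ and $(\mathcal W,\nu)$ and two rational couplings $Q_+,Q_-$ of $\mu$ and $\nu$.

A *client symbol* $a\in\mathcal A$ is a pair $(k,\theta)$, where $k\in[K]$ and $\theta$ ranges over at most $q$ real values. A *feature symbol* $w\in\mathcal W$ is a vector $(w^1,\dots,w^K)$ of scores. We require $y(w^k-\theta)>0$ on the support of $Q_y$.

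The gadget has *parameters $(\rho,\sigma)$* if, for all $F\in L^2(\mu)$ and $G\in L^2(\nu)$ of mean zero and norm one,
$$|\mathbb E_{Q_\pm}FG|\le\rho,\qquad\tfrac12\,|\mathbb E_{Q_+}FG-\mathbb E_{Q_-}FG|\le\sigma.$$

**Lemma C.2.** *Let $K\geq2$ and $J=\lfloor K/2\rfloor$. For every $q$ there is a $(K,q)$-gadget with $\rho=\sigma=J^{-1/2}$. For all sufficiently large $q$ there is one with*
$$\rho=\frac{0.8}{\sqrt J},\qquad\sigma=\frac{\pi+o(1)}{2\sqrt{2J}\,\ln q},$$
*where $o(1)$ depends only on $q$ and vanishes as $q\to\infty$.*

**Proof.** *Step 1: reduction to two concepts.* Start from a $(2,q)$-gadget with parameters $(\rho,\sigma)$. Choose $l\in[J]$ uniformly, draw $(a,w_l)\sim Q_y$, and draw the other $w_{l'}$ independently from $\nu$. Use $(l,a)$ as the client symbol and $(w_1,\dots,w_J)$ as the feature symbol. This is a $(2J,q)$-gadget. Add an unused concept if $K$ is odd.

For $G$ of mean zero and norm one, the functions $G_l=\mathbb E[G\mid w_l]$ have mean zero and satisfy $\sum_l\|G_l\|^2\le1$. For $F$ of norm one, we have $\sum_l\|F(l,\cdot)\|^2=J$. The new expectation of $FG$ is $J^{-1}\sum_l\mathbb E_{Q_y}[F(l,\cdot)G_l]$, and centering $F(l,\cdot)$ does not change it. By Cauchy–Schwarz, both parameters are divided by $\sqrt J$.

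For the first claim, apply this to the gadget with threshold $0$, a uniform concept in $\{1,2\}$, and feature symbols $(1,-1)$ and $(-1,1)$. It has parameters $(1,1)$.

*Step 2: a distribution of score gaps.* For large $q$, put $n=q-2$, $\lambda=\lceil\ln q\rceil^{-4}$ and $m=\lfloor\lambda^3n\rfloor$. Define a probability mass function by
$$p(r)=\frac1Z\Big(\frac1r-\frac1{m+1}\Big)\quad(1\le r\le m),\qquad p(r)=0\ \text{ otherwise}.$$
The normalizer is $Z=\ln m+O(1)=(1-o(1))\ln q$. The sum $Z\sum_rp(r)\sin r\omega$ is a Fejér mean of the Fourier series of $(\pi-\omega)/2$ on $(0,2\pi)$. The Fejér kernel is a probability density, so
$$\sup_\omega\Big|\sum_rp(r)\sin r\omega\Big|\le\frac{\pi}{2Z}.\tag{5}$$

*Step 3: the construction.* The client symbols are $(k,\theta)$ with $k\in\{1,2\}$ and $\theta\in\{0,\dots,n+1\}$. Call them *ordinary* if $1\le\theta\le n$ and *special* otherwise. The feature symbols are the *ordinary* ones in $[n]^2$ and the two *extreme* ones, $(n+2,-1)$ and $(-1,n+2)$. For each client symbol and each label, exactly one extreme feature receives that label.

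For each $y$, build an unnormalized measure in four parts.

1. Give each ordinary pair $((k,\theta),w)$ mass $p(y(w^k-\theta))/(2n^2)$. Each client symbol receives at most $1/(2n)$ and each feature symbol at most $1/n^2$. The total is $1-\beta$, where $\beta=\sum_rrp(r)/n\le\lambda^3$.
2. Raise each ordinary feature's mass to $1/n^2$. Divide the added mass equally between the two special clients with threshold $0$ if $y=+1$, or with threshold $n+1$ if $y=-1$.
3. Raise each ordinary client's mass to $1/(2n)$ and each special client's mass to $\lambda^2$, using the extreme feature that the client labels $y$.
4. Add mass $\lambda/(2n)$ between each ordinary client and that same extreme feature.

Every pair with positive mass satisfies $y(w^k-\theta)>0$. The total mass is $1+\lambda+4\lambda^2$. The construction is symmetric under exchanging the two concepts, so each extreme feature has mass $(\lambda+4\lambda^2)/2$. Both marginals are therefore independent of $y$, and normalizing gives a gadget.

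*Step 4: the parameters.* Ratios of bilinear forms to products of norms do not depend on the normalization. We may thus take $F$ and $G$ of mean zero and norm one under the unnormalized marginals.

Suppose a part carries at most a fraction $c$ of every client's mass, or at most a fraction $c$ of every feature's mass. By Cauchy–Schwarz, it contributes at most $\sqrt c$ in absolute value to the integral of $FG$. Parts 2 and 4 each carry at most a fraction $\lambda$ of every client's mass. Part 3 has total mass $4\lambda^2$ and carries at most a fraction $4\lambda$ of each extreme feature's mass. Together these three parts contribute at most $4\sqrt\lambda$.

Let $G_k(s)$ be the average of $G$ over ordinary features with $w^k=s$. Part 1 contributes
$$\frac1{2n}\sum_{k=1}^2\sum_{\theta,s\in[n]}F(k,\theta)\,p(y(s-\theta))\,G_k(s).\tag{6}$$
Write a bar for the average over $[n]^2$. The two coordinates are independent under this average, so
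$$\frac1n\sum_{k,s}G_k(s)^2\le\overline{G^2}+(\overline G)^2.$$
Since $G$ has mean zero, Cauchy–Schwarz on the extreme features gives $(\overline G)^2\le(\lambda+4\lambda^2)(1-\overline{G^2})$. Hence $\frac1{2n}\sum_{k,s}G_k(s)^2\le\frac12$. Also $\frac1{2n}\sum_{k}\sum_{\theta\in[n]}F(k,\theta)^2\le1$.

The Toeplitz matrix in (6) has operator norm at most $1$. Half the difference of the matrices for $y=\pm1$ has norm at most the supremum of its symbol, which is bounded in (5). The gadget therefore has parameters
$$\frac1{\sqrt2}+4\sqrt\lambda\le0.8\qquad\text{and}\qquad\frac{\pi}{2\sqrt2\,Z}+4\sqrt\lambda=\frac{\pi+o(1)}{2\sqrt2\,\ln q}.$$
Step 1 completes the proof. ∎

### C.2 Comparing two Gaussian couplings

A bound in terms of $\rho$ alone would not improve as $q$ grows. Part (a) of the next lemma depends instead on the difference between the couplings.

**Lemma C.3.** *For $y=\pm$, let $(U,V)$ be jointly Gaussian with standard marginals and cross-covariance $C_y$. Suppose that $\|C_\pm\|\le\rho$ and $\frac12\|C_+-C_-\|\le\sigma$ in operator norm, where $0<\rho<1$ and $\sigma>0$. Write $T_yg(U)=\mathbb E_y[g(V)\mid U]$ and $\bar\sigma=\sigma/(1-\rho)$. Let $N\ge2$, and let $g_1,\dots,g_N,h_1,\dots,h_N$ be measurable functions with values in $[0,1]$ such that $\mathbb Eh_j\le1/t$. Then*

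$$\text{(a)}\quad\frac12+\frac12\,\mathbb E\max_j(T_+g_j-T_-g_j)\le\Phi\big(\bar\sigma\sqrt{2\ln N}\big)+\bar\sigma,$$
$$\text{(b)}\quad\mathbb E\max_jT_+h_j\le(N^\rho/t)^{1/(1+\rho)}.$$

**Proof of (a).** Let $F_j(U)$ indicate that $j$ is the first maximizing index, so that $\sum_jF_j=1$. For $b\in[-1,1]$, put $C_b=\frac{1+b}2C_++\frac{1-b}2C_-$ and
$$S(b)=\sum_j\mathbb E_{C_b}[F_j(U)g_j(V)]\in[0,1].$$
The left side of (a) is $\frac12+\Delta$, where $\Delta=\frac12(S(1)-S(-1))$.

*Smoothing both sides.* For $f$ with values in $[0,1]$, define $\tilde f(x)=\mathbb Ef(\sqrt\rho\,x+\sqrt{1-\rho}\,W)$, where $W$ is standard Gaussian. Then
$$S(b)=\sum_j\mathbb E[\tilde F_j(U')\tilde g_j(V')],$$
where $U',V'$ are standard Gaussian vectors with cross-covariance $C_b/\rho$. The smoothed functions have bounded derivatives, so the Gaussian interpolation formula gives
$$S'(b)=\frac1\rho\sum_j\mathbb E\Big[\nabla\tilde F_j(U')^{\top}\,\frac{C_+-C_-}{2}\,\nabla\tilde g_j(V')\Big].$$

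Let $I=\Phi'\circ\Phi^{-1}$ on $[0,1]$. This function is concave, symmetric about $1/2$, and at most $1/\sqrt{2\pi}$. We have
$$\nabla\tilde f(x)=\sqrt{\tfrac{\rho}{1-\rho}}\ \mathbb E\big[Wf(\sqrt\rho\,x+\sqrt{1-\rho}\,W)\big].$$
Among $[0,1]$-valued functions of $W$ with mean $p$, the indicator of a halfspace maximizes the inner product with a given unit linear form, and the maximum is $I(p)$. Thus $\|\nabla\tilde f\|\le\sqrt{\rho/(1-\rho)}\,I(\tilde f)$, a gradient bound due to Bakry and Ledoux (1996). It follows that
$$|S'(b)|\le\bar\sigma\sum_j\mathbb E\big[I(\tilde F_j(U'))\,I(\tilde g_j(V'))\big].\tag{7}$$

*Using the number of functions.* The ratio $I(p)/p$ is the mean of a standard normal variable conditioned on an event of probability $p$. Jensen's inequality for its moment generating function gives $I(p)\le p\sqrt{2\ln(1/p)}$.

Given $(U',V')$, draw an index $j^*$ with probabilities $\tilde F_j(U')$, and put $Y=\ln(1/\tilde F_{j^*}(U'))$. The sum in (7) is at most $\mathbb E[\sqrt{2Y}\,I(\tilde g_{j^*}(V'))]$.

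There are only $N$ indices, so $\Pr[Y>\ln N+r]\le e^{-r}$ and $\mathbb E(Y-\ln N)_+\le1$. Moreover,
$$\sqrt{2Y}\le\sqrt{2\ln N}+\frac{(Y-\ln N)_+}{\sqrt{2\ln N}}.$$
Since $\mathbb E\tilde g_{j^*}(V')=S(b)$, concavity of $I$ yields
$$|S'(b)|\le sI(S(b))+\bar\sigma,\qquad\text{where } s=\bar\sigma\sqrt{2\ln N}.$$

*Integration.* We may assume $\Delta>0$. The function $1/(sI(p)+\bar\sigma)$ increases with $|p-\frac12|$, so
$$2\ge\int_{S(-1)}^{S(1)}\frac{dp}{sI(p)+\bar\sigma}\ge2\int_{1/2}^{1/2+\Delta}\frac{dp}{sI(p)+\bar\sigma}.$$
Suppose that $\frac12+\Delta>\Phi(s)+\bar\sigma$. Substitute $p=\Phi(sr)+\bar\sigma r$ for $0\le r\le1$. Since $I$ decreases on $[\frac12,1]$,
$$\frac{dp}{dr}=sI(\Phi(sr))+\bar\sigma\ge sI(p)+\bar\sigma.$$
The integral from $1/2$ to $1/2+\Delta$ then exceeds $1$, a contradiction.

**Proof of (b).** The operator $T_+$ is the Ornstein–Uhlenbeck operator with correlation $\rho$, followed by a conditional expectation. By Gaussian hypercontractivity (Nelson, 1973), it is a contraction from $L^{1+\rho}$ to $L^r$, where $r=1+1/\rho$. Hence
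$$\mathbb E\max_jT_+h_j\le\Big(\sum_j\|T_+h_j\|_r^r\Big)^{1/r}\le N^{1/r}t^{-1/(1+\rho)}.\qquad∎$$

### C.3 Transfer to product spaces

Let $\Omega$ be a finite probability space, and let the entries of the vector $\psi$ form an orthonormal basis of its mean-zero functions. Every function on $\Omega^R$ is a polynomial in the blocks $\psi(w_1),\dots,\psi(w_R)$ that is affine in each block.

The influence $\mathrm{Inf}^{\le d}_r(g)$ is the sum of the squared coefficients of the monomials of degree at most $d$ that involve block $r$. Its square root is a seminorm bounded by $\|g\|_2$, and $\sum_r\mathrm{Inf}_r^{\le d}(g)\le d\|g\|_2^2$.

We use the following form of the invariance principle (Mossel, O'Donnell and Oleszkiewicz, 2010; the vector-valued versions are in Mossel, 2010, and Isaksson and Mossel, 2012).

> **Invariance principle.** Fix $\Omega$, $d$, $\delta>0$ and a Lipschitz function $\Psi:\mathbb R^m\to\mathbb R$. There is $\zeta>0$, independent of $R$, with the following property. If $p_1,\dots,p_m$ have degree at most $d$, norm at most $1$ and all influences at most $\zeta$, then replacing the blocks by independent standard Gaussian vectors changes $\mathbb E\Psi(p_1,\dots,p_m)$ by at most $\delta$.

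**Lemma C.4.** *Fix a gadget with parameters $(\rho,\sigma)$, where $\rho<1$, and fix $N\ge2$, $t\geq1$ and $\delta>0$. There are $d$ and $\zeta>0$, independent of $R$, with the following property. Let $g_j,h_j:\mathcal W^R\to[0,1]$, for $j\le N$, satisfy $\mathbb Eh_j\le1/t$ and have $\mathrm{Inf}_r^{\le d}\le\zeta$ for every $r$. Then both bounds of Lemma C.3 hold up to an additive $\delta$, with $T_yg(a)=\mathbb E_{Q_y^{\otimes R}}[g(w)\mid a]$.*

**Proof.** Let $\phi$ and $\psi$ be bases as above for $\mathcal A$ and $\mathcal W$, and put $C_y=\mathbb E_{Q_y}[\phi\psi^\top]$. By Definition C.1, these matrices satisfy the hypotheses of Lemma C.3. So do their $R$-fold block-diagonal copies, which define Gaussian couplings $(U,V)$.

On polynomials that are affine in each block, the discrete and Gaussian conditional expectations act by the same substitution: each feature block is replaced by $C_y^\top$ times the corresponding client block. This multiplies the norm of the part on any set of $l$ blocks by at most $\rho^l$. In particular, it does not increase degrees, norms or influences.

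Let $g$ be one of the $2N$ functions. Let $g'$ be its average after resampling each coordinate independently with probability $b$. Then $g'$ takes values in $[0,1]$. Let $p$ be the part of $g'$ of degree at most $d$. Resampling multiplies the degree-$l$ part by $(1-b)^l$, so all influences of $p$ are at most $\zeta$, and
$$\|p-g'\|_2\le(1-b)^d,\qquad\|T_yg-T_yp\|_2\le\max_l\,(bl\rho^l)+(1-b)^d.$$
Given $\delta'>0$, choose $b$ and then $d$ so that both bounds are at most $\delta'$.

Choose $\zeta$ so that the invariance principle has error at most $\delta'$ in three applications. The first uses $\Psi=\operatorname{dist}(\cdot,[0,1])$ and the polynomial $p$. It shows that the function $\bar g(V)$ obtained by clipping $p(V)$ to $[0,1]$ satisfies $\mathbb E|\bar g(V)-p(V)|\le2\delta'$. Hence $\mathbb E\bar g\le\mathbb Eg+2\delta'$, and $\|T_y\bar g-T_yp\|_1\le2\delta'$ in Gaussian space.

The other two applications use the maxima in Lemma C.3, evaluated at the polynomials $T_yp$ on $\mathcal A^R$. They show that each expected maximum differs by $O(N\delta')$ from its Gaussian counterpart for the clipped functions. Apply Lemma C.3 with the mean bound $1/t+2\delta'$, and take $\delta'$ small enough. ∎

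### C.4 The reduction

Choose $q_0\ge4$ large enough for the second part of Lemma C.2. Use that gadget if $q\ge q_0$, and the first gadget otherwise. In the latter case $K\ge4$, so $\rho\le0.8$ in both cases. Set
$$D'=(1-\rho)^{3/2}/\sigma.$$
Lemma C.2 gives $D'\ge cD$. As $K,q\to\infty$, it gives $\rho\to0$ and $\sigma D\to1$, so $D'/D\to1$.

**Construction.** Given a unique game, sample $(u,v,\pi)$ and an independent uniform label $y$. Draw $(a_r,w_r)\sim Q_y$ independently for $r\in[R]$. Output the client $(u,a)$, the feature $(v,w^\pi)$ and the label $y$, where $w^\pi_{\pi(r)}=w_r$.

For constant $R$ this distribution can be listed in polynomial time. The law of $a$ does not depend on $y$, so every client has balanced labels.

**Completeness.** Let $\ell$ be a labeling of the game. Give client $(u,a)$ the concept and threshold in $a_{\ell(u)}$, and put $f_k(v,w)=w^k_{\ell(v)}$. On a satisfied constraint the prediction is correct, by Definition C.1. A game of value at least $1-\eta$ therefore gives a $(K,q,\eta)$-structured instance.

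On an unsatisfied constraint, the prediction uses a client symbol and a feature symbol from different draws. Their joint law is $\mu\otimes\nu$ for both labels, so the accuracy is exactly $1/2$. This proves the completeness claim in Remark 5.4.

**Soundness.** Put
$$t=\Big\lceil\big((2L)^\rho\,\varepsilon^{-(1+\rho)}\big)^{1/(1-\rho)}\Big\rceil,\qquad N=2tL.$$
Then
$$(N^\rho/t)^{1/(1+\rho)}\le\varepsilon,\qquad\ln N\le\frac{\ln(4L/\varepsilon^2)}{1-\rho}.\tag{8}$$
Take $d$ and $\zeta$ from Lemma C.4 with $\delta=\varepsilon/8$, and fix any $L$-clustering.

*Step 1: discretizing the thresholds.* For a finitely supported real random variable, the quantiles of orders $1/t,\dots,(t-1)/t$ divide the line into at most $2t-1$ *cells*. Each cell is a single point or an open interval, and each open cell has probability at most $1/t$.

Fix $u$. For each $k$, form the cells of $f_k(v,w^\pi)$, where $(v,\pi)$ is drawn conditionally on $u$ and $w\sim\nu^{\otimes R}$. For a cell $B$, define
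$$g_{k,B}(w)=\Pr_{v,\pi\mid u}\big[f_k(v,w^\pi)\text{ lies in a cell above }B\big].$$
Define $h_{k,B}(w)=\Pr_{v,\pi\mid u}[f_k(v,w^\pi)\in B]$ if $B$ is open, and $h_{k,B}=0$ if $B$ is a point. Then $\mathbb Eh_{k,B}\le1/t$. Pad each family to $N$ functions with zeros.

Suppose client $(u,a)$ uses cluster $k$ and a threshold in $B$. Given $w$, its probability of predicting $+1$ lies between $g_{k,B}(w)$ and $g_{k,B}(w)+h_{k,B}(w)$. Its accuracy is therefore at most
$$\frac12+\frac12\max_{k,B}\,(T_+g_{k,B}-T_-g_{k,B})(a)+\frac12\max_{k,B}\,T_+h_{k,B}(a).$$

Call $u$ *good* if all these functions have $\mathrm{Inf}^{\le d}_r\le\zeta$ for every $r$, and *bad* otherwise. By Lemma C.4, (8) and $\bar\sigma\le1/D'$, the accuracy conditional on a good $u$ is at most
$$\Phi\Big(\frac{\sqrt{2\ln(4L/\varepsilon^2)}}{D'}\Big)+\frac1{D'}+\frac{3\varepsilon}4.$$
It remains to show that $u$ is bad with probability at most $\varepsilon/4$ when the game has small value.

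*Step 2: short lists of influential coordinates.* For each $v$, let $\Lambda_v$ be the set of coordinates $r$ such that
$$\mathrm{Inf}_r^{\le d}\big(\mathbf 1[f_k(v,\cdot)\in E]\big)\ge\zeta/2$$
for some $k$ and some interval $E$. We claim that $|\Lambda_v|$ is bounded independently of $R$.

Form the cells of $f_k(v,\cdot)$ under $\nu^{\otimes R}$, with $t'=\lceil16/\zeta\rceil$ in place of $t$. Replacing $E$ by the union of the cells it contains changes the indicator by at most $\sqrt{2/t'}\le\sqrt{\zeta/8}$ in $L^2$. By the triangle inequality, the influence of $r$ remains at least $\zeta/8$.

For each $k$ there are at most $(2t')^2$ unions of consecutive cells. Each has at most $8d/\zeta$ coordinates with influence that large. Hence
$$|\Lambda_v|\le H:=8dL(2t')^2/\zeta.$$

*Step 3: decoding a labeling.* For each bad $u$, choose a coordinate $\ell(u)$ with influence above $\zeta$ on one of its functions. That function is an average, over $(v,\pi)$ given $u$, of interval indicators with permuted coordinates. Influence is convex and is at most $1$ on indicators. Therefore $\pi(\ell(u))\in\Lambda_v$ with conditional probability at least $\zeta/2$.

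Label each $v$ uniformly from $\Lambda_v$, and assign all remaining labels arbitrarily. The expected weight of satisfied constraints is at least $\Pr[u\text{ is bad}]\cdot\zeta/(2H)$. If the game has value at most $\varepsilon\zeta/(8H)$, then $\Pr[u\text{ is bad}]\le\varepsilon/4$, and (4) follows.

None of $d,\zeta,H$ depends on $R$. Applying Assumption 1 with $\delta=\min\{\eta,\varepsilon\zeta/(8H)\}$ proves Theorem 5.1. The soundness argument uses only the upper bound on the value of the game, so it also proves Remark 5.4. ∎

## Appendix D: Proof of Theorem 5.2 and Corollary 5.3

Fix $\varepsilon>0$ with $\frac12<\alpha-2\varepsilon$ and $\alpha+2\varepsilon<1$.

**Upper bound.** Take the least $L\ge L_0$ with $\ln L\ge\frac12\Phi^{-1}(\alpha+2\varepsilon)^2D^2$. By Theorem 4.2, the expected accuracy is at least $\alpha+\varepsilon$. Each run therefore reaches accuracy $\alpha$ with probability at least $\varepsilon$. Keeping the best of $\lceil1/\varepsilon\rceil$ runs gives
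$$\ln L_\alpha^*\le\tfrac12\Phi^{-1}(\alpha+2\varepsilon)^2D^2+O_\varepsilon(1).\tag{9}$$

**Lower bound.** Suppose $K\ln^2(2q)$ is large enough that Theorem 5.1 applies and $1/D'\le\varepsilon$. Apply that theorem with $L=L_\alpha^*$ and the noise level $\eta$ of an algorithm attaining it. If (4) were below $\alpha$, then running the algorithm and checking its accuracy would put SAT in RP. Hence
$$\ln L_\alpha^*\ge\tfrac12\Phi^{-1}(\alpha-2\varepsilon)^2D'^2-\ln(4/\varepsilon^2).\tag{10}$$

Since $D^2=\Theta(K\ln^2(2q))$ and $D'\ge cD$, inequalities (9) and (10) give the uniform bounds. The remaining bounded values of $K\ln^2(2q)$ are covered by enlarging $C_\alpha$.

As $K,q\to\infty$, both $D^2$ and $D'^2$ are asymptotic to $\frac4{\pi^2}K\ln^2q$. Divide (9) and (10) by $K\ln^2q$, take this limit, and then let $\varepsilon\to0$. This proves (1). ∎

**Corollary 5.3.** Apply Theorem 5.1 with $K=2$ and with $\varepsilon/3$ in place of $\varepsilon$. We have $D'=\Omega(\ln q)$ and $\Phi(s)\le\frac12+s$ for $s\ge0$. The bound (4) is therefore at most $\frac12+\varepsilon$ once $\ln q\ge C\varepsilon^{-1}\sqrt{\ln(L/\varepsilon)}$, for a sufficiently large absolute constant $C$. ∎
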